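# Union Consonance and the Limits of Logically-Consistent Bayesian Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Da Silva, Esteves, Fossaluza, Izbicki and Wechsler proved that no family of strict loss functions yields Bayes tests that are coherent, invertible and union consonant for all priors. We strengthen their theorem in two directions. First, union consonance alone is unattainable, unless the σ-field of hypotheses is generated by a countable partition, in which case it is attainable. We characterize the strict losses that attain it, a problem those authors left open, and show that with $n$ parameter values the least possible worst-case ratio between the two kinds of error loss is exactly $2^{n-1}-1$. Second, for a multivariate normal mean, failure for some prior becomes failure for every prior not concentrated on a line. This holds even if the losses are tailored to the prior and either coherence or invertibility is dropped. For priors on a line, all three requirements can be met. The impossibility results extend to three-way tests.

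**Keywords:** Bayes tests; consonance; impossibility theorems; loss functions; simultaneous inference

## 1. Introduction

> Some theories of rational belief assume that beliefs should be closed under conjunction.
>
> —A. Kowalewska [1]

In hypothesis testing, this assumption is called union consonance: whoever rejects $A$ and rejects $B$ should reject $A\cup B$. It is usually studied together with coherence [2,3], which concerns nested hypotheses, and invertibility, which concerns complementary ones [4]. Kyburg's lottery paradox [5] shows that a fixed probability threshold violates it. A Bayesian decision-maker has much more freedom than a fixed threshold allows, since the loss may vary with the hypothesis and with the parameter.

Da Silva et al. [6] (Theorem 5) showed that this freedom does not suffice. If there are three disjoint hypotheses, then for every family of strict losses *some* prior makes *one of the three* properties fail. They characterized the losses that give coherence and those that give invertibility. For union consonance they found a necessary condition and left sufficient conditions open. Later work turned to three-way tests, which may suspend judgment [7]. In that setting, Reimann et al. [8] (Theorem 3.4) proved a similar impossibility for losses that are constant on each hypothesis and on its complement. They also restored consistency with a loss that depends on the sample.

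These theorems do not say whether a single property is already out of reach. Nor do they constrain a statistician who has one prior and may choose the losses to suit it. This paper settles the first question for arbitrary parameter spaces and the second for a class of exponential families that includes the normal mean.

Sections 2 and 3 fix the framework. Section 4 treats union consonance alone. Section 5 combines it with a second property, first for all priors and then for a fixed prior. Section 6 concludes. The proofs are collected in the Appendix.

## 2. Testing Schemes and Their Losses

We use the framework of [6]. The hypotheses are the members of a σ-field $\sigma(\Theta)$ on the parameter space $\Theta$. The sample space is $\mathcal X$, and the likelihood $\ell_x(\theta)$ is finite and jointly measurable. For a prior $\pi$, the posterior $\pi_x$ is given by Bayes' formula when $0<\int\ell_x\,d\pi<\infty$, and we set $\pi_x=\pi$ otherwise. We write $P[g]=\int g\,dP$.

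**Definition 1.** (Testing scheme) *A testing scheme (TS) is a collection of measurable functions $\varphi_A:\mathcal X\to\{0,1\}$, one for each $A\in\sigma(\Theta)$. The value 1 means that $A$ is rejected.*

**Definition 2.** (Strict family) *For each hypothesis $A$, let $L_A:\{0,1\}\times\Theta\to\mathbb R$ be measurable, and put*
$$g_A(\theta)=L_A(1,\theta)-L_A(0,\theta),\qquad \Delta_A=|g_A|.$$
*The family $(L_A)$ is strict if $g_A>0$ on $A$ and $g_A<0$ on $A^c$, for every $A$. It generates $\varphi$ with respect to $\pi$ if $\varphi_A(x)=1$ whenever $\pi_x[g_A]<0$, and $\varphi_A(x)=0$ whenever $\pi_x[g_A]>0$.*

Thus losses do not depend on the sample, and ties may be broken freely. The function $\Delta_A$ is the relative loss of [6]. To construct a family, it suffices to give the functions $g_A$ and let $L_A(1,\cdot)$ and $L_A(0,\cdot)$ be their positive and negative parts.

As in [6], we consider only priors whose posteriors integrate the losses. Finitely supported priors always qualify. All the families we construct are bounded, so for them no prior is excluded.

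Several results use the overlap assumption of [6] (Theorem 5):

**(O)** *For any $\theta_1,\theta_2,\theta_3\in\Theta$, some $x$ has $\ell_x(\theta_i)>0$ for $i=1,2,3$.*

As observed there, (O) makes every distribution on at most three points the posterior of a prior on those points: divide its weights by $\ell_x(\theta_i)$ and normalize.

## 3. The Desiderata and Their Violations

**Definition 3.** (Desiderata [4,6]) *A TS is coherent if $A\subseteq B$ implies $\varphi_A\ge\varphi_B$. It is invertible if $\varphi_{A^c}=1-\varphi_A$ for all $A$. It satisfies finite (countable) union consonance if, at every sample, each finite (countable) union of rejected hypotheses is rejected.*

A family *attains* a set of desiderata if, for every prior, it generates some TS that satisfies them. Our negative results exhibit violations that no tie-breaking can remove.

**Definition 4.** (Conflicts) *A probability $P$ on $\sigma(\Theta)$ is a coherence conflict if $P[g_A]>0>P[g_B]$ for some $A\subseteq B$. It is a consonance conflict if, for some $A$ and $B$,*
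$$P[g_A]<0,\qquad P[g_B]<0,\qquad P[g_{A\cup B}]>0.$$

If $\pi_x$ is a conflict, every TS generated with respect to $\pi$ violates the corresponding property at $x$.

**Remark 1.** For a TS generated by a strict family, invertibility and finite union consonance at $x$ imply coherence at $x$. This is the usual argument for ultrafilters. If $A\subseteq B$, with $A$ retained and $B$ rejected, then $A^c$ is rejected, and hence so is $A^c\cup B=\Theta$. This is impossible because $g_\Theta>0$.

## 4. A Bayesian Look at Union Consonance

We begin with a necessary and sufficient condition on the losses.

**Theorem 1.** *Assume (O). For a strict family, the following are equivalent.*

*(a) The family attains finite union consonance.*

*(b) No distribution on at most three points is a consonance conflict.*

*(c) For all hypotheses $A,B$, there are constants $a,b,c\ge0$, not all zero, such that*
$$c\,g_{A\cup B}(\theta)\le a\,g_A(\theta)+b\,g_B(\theta)\qquad\text{for all }\theta\in\Theta. \tag{1}$$

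**Example 1.** The 0–1 losses have $\Delta_A\equiv1$, so they satisfy the two-point necessary condition of [6] (Theorem 4). No distribution on two points is a consonance conflict for them, but the uniform distribution on $\Theta=\{1,2,3\}$ is one. Hence "three" cannot be lowered in (b).

Whether (1) has a solution depends on the σ-field. We call $\sigma(\Theta)$ *discrete* if it is generated by a finite or countable partition. The next theorem is our first main result.

**Theorem 2.**

*(a) If $\sigma(\Theta)$ is discrete, some uniformly bounded strict family attains countable union consonance.*

*(b) If $\sigma(\Theta)$ is not discrete and (O) holds, no strict family attains finite union consonance. Each one fails for a prior on at most three points.*

*(c) Fix a strict family, an atomless prior $\pi$ and a sample $x$ with $0<\int\ell_x\,d\pi<\infty$. Then there is a prior $\pi'$, whose density with respect to $\pi$ is positive and takes finitely many values, such that $\pi'_x$ is a consonance conflict.*

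In particular, for the Borel sets of an interval or of $\mathbb R^d$, both coherence and invertibility can be deleted from Theorem 5 of [6]. Part (c) shows that excluding priors with point masses does not help.

On discrete spaces union consonance is attainable, but only with very unbalanced losses. The imbalance can be determined exactly.

**Theorem 3.** *Let $\Theta$ be partitioned into $n\ge2$ nonempty measurable cells.*

*(a) Assume (O), and let a strict family attain finite union consonance. For each $k\in\{1,\dots,n-1\}$, there are a union $A$ of $k$ cells and points $\theta\in A$, $\theta'\notin A$ with*
$$\Delta_A(\theta)\ge(2^{n-k}-1)\,\Delta_A(\theta'). \tag{2}$$

*(b) If the cells generate $\sigma(\Theta)$, some strict family attains finite union consonance and gives equality in (2) for all such $k$, $A$, $\theta$ and $\theta'$.*

**Example 2.** Suppose that $\Theta$ has 31 points and that all subsets are tested. To guarantee union consonance, one must rate some false rejection of a simple hypothesis as more than a billion times worse than some false acceptance of it.

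## 5. Putting Two Desiderata Together

Under the hypotheses of [6] (Theorem 5), two properties already suffice for impossibility. The argument is short, and for constant losses it appears in the proof of [8] (Theorem 3.4).

**Theorem 4.** *Assume (O), and suppose that $\Theta$ has a partition into three nonempty measurable sets. Then no strict family attains finite union consonance together with coherence, or together with invertibility.*

Table 1 gives the resulting classification. For its first row, use the 0–1 losses as in [6], retaining $A$ in a tie exactly when it contains a fixed point $\theta_0$. The same scheme satisfies all three desiderata when there are at most two cells. The third row follows from Theorem 3, since an infinite σ-field contains partitions of every finite size.

**Table 1.** What a strict family can attain, under (O).

| Requirement | Attainable exactly when |
|---|---|
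| Coherence, invertibility or both | Always |
| Union consonance (finite or countable) | $\sigma(\Theta)$ is discrete |
| Union consonance, with all $\Delta_A$ between two fixed positive constants | $\sigma(\Theta)$ is finite |
| Union consonance and at least one other desideratum | $\sigma(\Theta)$ is generated by a partition with at most two cells |

So far, the offending prior has been chosen after the losses. We now fix the prior and let the losses depend on it. Let $\Theta\subseteq\mathbb R^d$ be a Borel set with its Borel σ-field, and let the observation have Lebesgue density
$$\ell_x(\theta)=\exp\{x\cdot\theta-\psi(\theta)+\chi(x)\},\qquad x\in\mathcal X=\mathbb R^d, \tag{3}$$
where $\psi$ and $\chi$ are real-valued. This covers $Y\sim N_d(\theta,\Sigma)$ with known $\Sigma$, by taking $X=\Sigma^{-1}Y$. The next theorem is our second main result. Its integrability assumption is automatic in the normal case.

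**Theorem 5.** *In model (3), let $\pi$ be a prior with $\int\ell_x\,d\pi<\infty$ for all $x$.*

*(a) Suppose that $\pi$ is not concentrated on a straight line. For every strict family integrable under the posteriors of $\pi$, there is a nonempty open set of samples $x$ for which $\pi_x$ is a coherence conflict or a consonance conflict. Hence no TS generated with respect to $\pi$ combines finite union consonance with coherence or with invertibility.*

*(b) If $\pi$ is concentrated on a straight line, some uniformly bounded strict family generates, with respect to $\pi$, a TS that is coherent, invertible and finitely union consonant.*

The violation in (a) has positive probability under every $\theta$. There is no contradiction with [6] (Theorem 6), where the sampling model is also chosen to fit the scheme. The scheme in (b) is built from ultrafilters, and its purpose is to show that the condition in (a) is exact.

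**Example 3.** Let $X\sim N_2(\theta,I)$ and let $R(x)$ be any region estimator, such as a credible region, a confidence region or a single point. The scheme that rejects $A$ when $A\cap R(x)=\emptyset$ is coherent and union consonant. By Theorem 5(a), no strict family generates it with respect to any prior that has a Lebesgue density.

The decision-theoretic justifications of such tests in [8,9] use losses that depend on the sample. Our results explain why, for three-way tests as well. Write $\tfrac12$ for the decision to remain agnostic. Following [8] (Definition A.1), a family of losses $L_A:\{0,\tfrac12,1\}\times\Theta\to\mathbb R$ is *proper* if $L_A(\cdot,\theta)$ is strictly increasing for $\theta\in A$, is strictly decreasing for $\theta\notin A$, and always satisfies
$$2L_A(\tfrac12,\theta)<L_A(0,\theta)+L_A(1,\theta).$$
In a logically coherent three-way test, the rejected hypotheses are closed under measurable subsets and finite unions ([8], Definition 1.6 and Lemma A.4).

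**Corollary 1.** *Fix a proper family. Under the assumptions of Theorem 4, there is a prior for which no three-way Bayes test has both closure properties. In model (3), the same is true of every prior as in Theorem 5(a) whose posteriors integrate the losses.*

This extends [8] (Theorem 3.4) from error-wise constant losses to all proper losses and, in model (3), from some prior to every prior not concentrated on a line.

## 6. Conclusions

When losses must work for all priors, the incompatibility found in [6] is due to union consonance. That property is unattainable outside discrete parameter spaces, and on finite ones it forces exponentially unbalanced losses. For a normal mean, fixing the prior permits full consistency exactly when the prior lives on a line. For any other prior, one must give up strictness, let the losses depend on the sample, or restrict the hypotheses.

Two questions remain. Theorem 1 does not cover non-strict losses. The proof of Theorem 5(a) uses the fact that the natural statistic ranges over all of $\mathbb R^d$, and we have not classified the priors that permit consistency in other models.

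## Appendix

### A. Proof of Theorem 1

Statement (a) implies (b) by (O).

Assume (b) and fix $A,B$. Let $\mathcal K\subseteq\mathbb R^3$ be the convex cone generated by the vectors $(g_A(\theta),g_B(\theta),-g_{A\cup B}(\theta))$, $\theta\in\Theta$. By Carathéodory's theorem for cones, each point of $\mathcal K$ is a nonnegative combination of at most three of them. So (b) says that $\mathcal K$ misses the open negative orthant. Separating these two convex cones gives a nonzero vector $(a,b,c)$ whose inner product is nonnegative on $\mathcal K$ and nonpositive on the orthant. The second property gives $a,b,c\ge0$, and the first gives (1).

Assume (c), and reject $A$ exactly when $\pi_x[g_A]<0$. Let $A$ and $B$ be rejected. We may suppose $A\cup B\ne\emptyset$. Evaluating (1) at a point of $A\cup B$ shows that $(a,b)\ne(0,0)$. Therefore
$$c\,\pi_x[g_{A\cup B}]\le a\,\pi_x[g_A]+b\,\pi_x[g_B]<0,$$
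and $A\cup B$ is rejected. Induction gives (a). ∎

### B. Proof of Theorem 2

**Part (a).** Number the cells $1,2,\dots$ and identify hypotheses with sets of indices. Put
$$m_A(k)=\#\{j<k:j\notin A\},\qquad w(A)=\sum_{j\in A}2^{-j}\le1,$$
$$g_A(k)=2^{-k^2}\Big(3\cdot2^{(k+1)m_A(k)}\,\mathbb I(k\in A)-1-w(A)\Big).$$
The family is strict, and $|g_A|\le3/2$ because $m_A(k)\le k-1$.

Given a posterior $P$, reject $A$ exactly when $P[g_A]\le0$. Let $(q_k)$ be the probability vector proportional to $(2^{-k^2}P(k))$. Then $A$ is rejected exactly when
$$S(A):=3\sum_{k\in A}q_k\,2^{(k+1)m_A(k)}\le1+w(A).$$

Let $A$ and $B$ be rejected, with neither containing the other, and put $C=A\cup B$. By symmetry, assume that the least element $i$ of their symmetric difference lies in $A$. Then $j=\min(B\setminus A)$ exceeds $i$. For $k\in A$ we have $m_C(k)\le m_A(k)$. For $k\in B\setminus A$ we have $k\ge j>i$ and $i\in C\setminus B$, so $m_C(k)\le m_B(k)-1$. Since $S(B)\le2$,
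$$S(C)\le S(A)+2^{-j-1}S(B)\le1+w(A)+2^{-j}\le1+w(C).$$
Thus finite unions of rejected hypotheses are rejected.

If rejected sets $A_n$ increase to $A$, then $g_{A_n}\to g_A$ pointwise. Bounded convergence gives $P[g_A]\le0$, which proves (a).

**A lemma for (b) and (c).** Fix a strict family. Let $\mathcal M$ be a class of probabilities that integrate every $g_A$, and suppose that no mixture of at most three of its members is a consonance conflict. Fix a hypothesis $D$ and $\mu_0\in\mathcal M$ with $\mu_0(D)=0$. Multiplying each $g_A$ by a positive constant changes no conflict, so we may assume that
$$\mu_0[g_A]=-1\qquad\text{for all measurable }A\subseteq D.$$

An *$M$-chain of length $n$* consists of measurable sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n\subseteq D$ and measures $\mu_1,\dots,\mu_n\in\mathcal M$ with
$$\mu_i(S_i\setminus S_{i-1})=1,\qquad \mu_i[g_{S_i}]\le M\mu_i[g_D].$$

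**Lemma 1.** *(i) If $A\subseteq C\subseteq D$, $\mu\in\mathcal M$ and $\mu(A)=1$, then $\mu[g_C]\le\mu[g_A]$.*

*(ii) If two $M$-chains of length $n\ge1$ have disjoint last sets, then $M\ge2^n$.*

*Proof.* (i) For $0<t<1/\mu[g_A]$, the measure $Q=\mu_0+t\mu$ has $Q[g_A]<0$. It also has $Q[g_{C\setminus A}]<0$, since $Q(C\setminus A)=0$. Its normalization is not a conflict, so $Q[g_C]=-1+t\mu[g_C]\le0$. Now let $t\uparrow1/\mu[g_A]$.

(ii) Call the chains $(S_i,\mu_i)$ and $(T_j,\nu_j)$, and write $g_{i,j}=g_{S_i\cup T_j}$. For $1\le i,j\le n$, define the positive numbers
$$p_{ij}=\frac{\mu_i[g_{i,j}]}{\mu_i[g_{i,j-1}]},\qquad q_{ij}=\frac{\nu_j[g_{i,j}]}{\nu_j[g_{i-1,j}]},$$
and the measure
$$Q=\mu_0+\frac{\mu_i}{\mu_i[g_{i,j-1}]}+\frac{\nu_j}{\nu_j[g_{i-1,j}]}.$$
In $Q[g_{i,j-1}]$, the first two terms cancel. The third is negative, because $\nu_j(S_i\cup T_{j-1})=0$. So $Q[g_{i,j-1}]<0$, and likewise $Q[g_{i-1,j}]<0$. It follows that $Q[g_{i,j}]\le0$, that is,
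$$p_{ij}+q_{ij}\le1. \tag{4}$$
(This plays the role of the superadditivity of thresholds found for constant losses in [8], Lemma A.6.) In particular, $p_{ij}q_{ij}\le1/4$.

On the other hand, telescoping and (i) give
$$\prod_{j=1}^np_{ij}=\frac{\mu_i[g_{S_i\cup T_n}]}{\mu_i[g_{S_i}]}\ge\frac{\mu_i[g_D]}{\mu_i[g_{S_i}]}\ge\frac1M,$$
and similarly $\prod_iq_{ij}\ge1/M$. Hence $M^{-2n}\le\prod_{i,j}p_{ij}q_{ij}\le4^{-n^2}$. ∎

**Part (b).** We first show that $\sigma(\Theta)$ contains uncountably many disjoint nonempty sets. If every point lies in a minimal nonempty measurable set, these sets partition $\Theta$. The partition is uncountable, since otherwise it would generate $\sigma(\Theta)$.

Suppose instead that some $\theta$ lies in no minimal set. Then each measurable set containing $\theta$ has a proper measurable subset containing $\theta$. Transfinite recursion, with intersections at limit stages, gives a strictly decreasing sequence $(C_\alpha)_{\alpha<\omega_1}$ of measurable sets containing $\theta$. The differences $C_\alpha\setminus C_{\alpha+1}$ form the required family.

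Now suppose that no distribution on at most three points is a consonance conflict, and let $\mathcal M$ be the class of point masses. Set aside one member of the disjoint family. Let $D$ be its complement and $\mu_0$ a point mass in it. Choose a point $\theta_E$ in each remaining member $E$. Since there are uncountably many, some integer $M$ satisfies
$$g_E(\theta_E)\le Mg_D(\theta_E)$$
for infinitely many $E$.

By Lemma 1(i), the successive unions of any $n$ such sets, with the point masses at the $\theta_E$, form an $M$-chain. Using $2n$ of the sets, Lemma 1(ii) gives $M\ge2^n$ for every $n$, a contradiction. So a conflict on at most three points exists, and (O) makes it a posterior.

**Part (c).** The measure $\lambda=\pi_x$ is atomless. Let $\mathcal M=\{\lambda(\cdot\mid E):\lambda(E)>0\}$, and suppose that no mixture of at most three of its members is a consonance conflict. Partition $\Theta$ into sets $D_0,D_1,D_2$ of positive measure. Take $D=D_1\cup D_2$ and $\mu_0=\lambda(\cdot\mid D_0)$. Lemma 1(i) gives
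$$g_C\le g_A\quad\lambda\text{-a.e. on }A,\qquad\text{whenever }A\subseteq C\subseteq D. \tag{5}$$

We claim that, for some $M$, the set $D_1$ contains arbitrarily long $M$-chains. Suppose not. Fix an integer $M\ge1$ and put $G_M(A)=\{\theta\in A:g_A(\theta)\le Mg_D(\theta)\}$. Start from $A^1=D_1$. As long as $\lambda(G_M(A^m))>0$, choose $E_m\subseteq G_M(A^m)$ with
$$0<\lambda(E_m)\le2^{-M-m-1}\lambda(D_1),$$
and set $A^{m+1}=A^m\setminus E_m$.

After $n$ steps, the sets $S_i=A^{n+1-i}$ and the measures $\lambda(\cdot\mid E_{n+1-i})$, $1\le i\le n$, form an $M$-chain. So the process stops, at a set $A_M$ with
$$\lambda(G_M(A_M))=0,\qquad\lambda(D_1\setminus A_M)\le2^{-M-1}\lambda(D_1).$$
The set $A=\bigcap_{M\ge1}A_M$ has positive measure. By (5), almost every point of $A$ satisfies $g_A\ge g_{A_M}>Mg_D$ for all $M$. This is impossible, since $g_A$ is finite and $g_D>0$ on $A$. The claim follows.

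The same holds for $D_2$. Taking the larger of the two values of $M$ contradicts Lemma 1(ii). Hence some finite mixture $P$ of members of $\mathcal M$ is a consonance conflict.

For small $\varepsilon>0$, so is $P'=(1-\varepsilon)P+\varepsilon\lambda$. The density $f=dP'/d\lambda$ is positive and takes finitely many values. The prior $d\pi'\propto f\,d\pi$ has $\pi'_x=P'$. ∎

### C. Proof of Theorem 3

**Part (a).** Choose one point in each cell, and label both cells and points by $1,\dots,n$. For $1\le k\le n-1$, let $G_k$ be the geometric mean of $\Delta_A(i)$ over all pairs with $|A|=k$ and $i\in A$. Let $H_k$ be the corresponding mean over pairs with $i\notin A$. Then $\rho_k=G_k/H_k$ is the geometric mean of $\Delta_A(i)/\Delta_A(o)$ over all triples with $|A|=k$, $i\in A$ and $o\notin A$. It suffices to show that $\rho_k\ge2^{n-k}-1$.

Apply (1) to $\Theta\setminus j$ and $\Theta\setminus i$, where $i\ne j$. Since $g_\Theta>0$, we have $(a,b)\ne(0,0)$ and $ag_{\Theta\setminus j}+bg_{\Theta\setminus i}\ge0$. At the points $i$ and $j$, this reads
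$$a\Delta_{\Theta\setminus j}(i)\ge b\Delta_{\Theta\setminus i}(i),\qquad b\Delta_{\Theta\setminus i}(j)\ge a\Delta_{\Theta\setminus j}(j).$$
So $a,b>0$. Multiplying these inequalities, cancelling $ab$ and taking the product over all pairs gives $\rho_{n-1}\ge1$.

Now let $k\le n-2$, $|C|=k+1$ and $\{i,j\}\subseteq C$ with $i\neq j$. Apply (1) to $C\setminus j$ and $C\setminus i$. Evaluation at a point outside $C$ shows that $c>0$. So, making one choice for each unordered pair, we can write
$$g_C\le a_{Cij}\,g_{C\setminus j}+a_{Cji}\,g_{C\setminus i}.$$
Evaluating at $i$ and at $o\notin C$ gives
$$\Delta_C(i)+a_{Cji}\Delta_{C\setminus i}(i)\le a_{Cij}\Delta_{C\setminus j}(i),$$
$$a_{Cij}\Delta_{C\setminus j}(o)+a_{Cji}\Delta_{C\setminus i}(o)\le\Delta_C(o).$$
The first inequality shows that every $a_{Cij}$ is positive. Let $\alpha$ be their geometric mean.

Take geometric means of both inequalities over all $(C,i,j,o)$. By Hölder's inequality, the geometric mean of a sum is at least the sum of the geometric means. By symmetry under permutations, all pairs (set, point) of a given type occur equally often. Hence
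$$G_{k+1}+\alpha H_k\le\alpha G_k,\qquad2\alpha H_k\le H_{k+1}.$$
Thus $\rho_k\ge1+G_{k+1}/(\alpha H_k)\ge1+2\rho_{k+1}$, and downward induction proves (a).

**Part (b).** Put $g_\Theta=1$ and $g_A=2^{n-|A|}\mathbb I_A-1$ for $A\ne\Theta$. This family is strict and gives equality in (2). Given a posterior $P$, reject $A$ exactly when $P(A)<2^{|A|-n}$. If $A$ and $B$ are rejected and neither contains the other, then
$$P(A\cup B)<2^{|A|-n}+2^{|B|-n}\le2^{|A\cup B|-n}.$$
So $A\cup B$ is not $\Theta$ and is rejected. ∎

### D. Proof of Theorem 4

**Lemma 2.** *Let $f_1,f_2,f_{12}$ be linear forms on $\mathbb R^3$ whose coefficients have signs $(+,-,-)$, $(-,+,-)$ and $(+,+,-)$. At some $p\in(0,\infty)^3$, either $\max(f_1,f_2)>0>f_{12}$ or $\max(f_1,f_2)<0<f_{12}$.*

*Proof.* The plane $f_{12}=0$ meets $(0,\infty)^3$ in a nonempty relatively open set. Neither $f_1$ nor $f_2$ is a multiple of $f_{12}$, so both are nonzero at some point of that set. A small move off the plane keeps their signs and gives $f_{12}$ whichever sign we wish. ∎

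Let $A_1,A_2,A_3$ be the partition, and choose $\theta_i\in A_i$. Apply Lemma 2 to the forms $\sum_ip_ig_A(\theta_i)$ for $A=A_1,A_2,A_1\cup A_2$. After normalization, $p$ is a coherence conflict or a consonance conflict, and by (O) it is a posterior. The assertion about invertibility follows from Remark 1. ∎

### E. Proof of Theorem 5

We use two standard facts about a finite signed measure whose Laplace transform converges absolutely everywhere: the transform extends to an entire function, and it determines the measure (see, for example, [10]).

**Part (a).** The sign of $\pi_x[g_A]$ is that of
$$F_A(x)=\int g_A(\theta)\,e^{x\cdot\theta-\psi(\theta)}\,d\pi(\theta).$$
These functions are continuous, so the samples that give a conflict form an open set. We suppose that this set is empty and derive a contradiction. Under this supposition,
$$\operatorname{sgn}F_{A\cup B}(x)=\max\{\operatorname{sgn}F_A(x),\operatorname{sgn}F_B(x)\} \tag{6}$$
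whenever the three values are nonzero.

*Step 1: reduction to the plane.* The support of $\pi$ contains three affinely independent points. Let $V\cong\mathbb R^2$ be the span of their differences, let $y$ be the orthogonal projection of $\theta$ on $V$, and let $\lambda$ be the prior law of $y$. Then $\lambda$ is not concentrated on a line.

From now on we use only samples $x\in V$ and hypotheses $\{\theta\in\Theta:y\in B\}$, which we denote by $B$. By strictness,
$$F_B(x)=\int e^{x\cdot y}\,d\nu_B^+-\int e^{x\cdot y}\,d\nu_B^-,$$
where the finite measures $\nu_B^+$ and $\nu_B^-$ have the same null sets as $\lambda|_B$ and $\lambda|_{B^c}$, respectively. They are mutually singular and not both zero. Hence $F_B$ is not identically zero on $V$.

Suppose that the support of $\lambda$ consists of exactly three points $y_1,y_2,y_3$. Up to a positive factor, $(e^{x\cdot y_i})_{i\le3}$ ranges over $(0,\infty)^3$. Lemma 2, applied to $\{y_1\}$, $\{y_2\}$ and their union, contradicts (6). So the support has at least four points.

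*Step 2: the boundary of a half-plane test.* Suppose that $\{w\cdot y>b\}\subseteq K\subseteq\{w\cdot y\ge b\}$, and that $\lambda$ charges both $\{w\cdot y>b\}$ and $\{w\cdot y<b\}$. Then, for every $x$,
$$t\mapsto e^{-bt}F_K(x+tw)\ \text{ has positive derivative and tends to }\pm\infty\text{ as }t\to\pm\infty. \tag{7}$$
Indeed, this function equals $\int e^{t(w\cdot y-b)}e^{x\cdot y}\,d(\nu_K^+-\nu_K^-)$. The quantity $w\cdot y-b$ is nonnegative under $\nu_K^+$ and nonpositive under $\nu_K^-$, and under each it is nonzero on a set of positive measure.

Choose $u$ so that $u\cdot y$ takes distinct values at four support points, and choose $a$ strictly between the middle two values. Put $H=\{u\cdot y>a\}$. Each of $\lambda|_H$ and $\lambda|_{H^c}$ has at least two support points.

Complete $u$ to a basis $(u,v)$. By (7), for each $s\in\mathbb R$ there is a unique $h(s)$ such that $F_H$ vanishes at
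$$z(s)=sv+h(s)u.$$
Moreover, $F_H(z(s)+tu)$ has the sign of $t$. By the analytic implicit function theorem, $h$ is analytic on $\mathbb R$.

*Step 3: a second half-plane.* We claim that there is $s_1>0$ such that, for $w=z(s_1)-z(0)$, the function $w\cdot y$ is $\lambda$-a.e. constant neither on $H$ nor on $H^c$. Write $d\rho^\pm=e^{z(0)\cdot y}d\nu_H^\pm$.

If $h$ is not affine, then $(h(s)-h(0))/s$ is continuous and nonconstant on $(0,\infty)$. So the chords $z(s)-z(0)$ have infinitely many directions. A measure with two support points makes $w\cdot y$ a.e. constant for at most one direction $w$, so a suitable chord exists.

If $h$ is affine, take $s_1=1$. Then $F_H(z(0)+tw)=0$ for all $t$, so $\rho^+$ and $\rho^-$ have the same image under $y\mapsto w\cdot y$. If this image were concentrated at a point, $\lambda$ would be concentrated on a line. This proves the claim.

Since $F_H(z(0))=F_H(z(0)+w)=0$, the normalizations of $\rho^+$ and $\rho^-$ give $e^{w\cdot y}$ the same mean, say $e^b$. A nonconstant random variable falls on each side of its mean with positive probability. Therefore
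$$\lambda\text{ charges the intersection of each of }H,\,H^c\text{ with each of }\{w\cdot y>b\},\,\{w\cdot y<b\}. \tag{8}$$
Put $K=\{w\cdot y>b\}$.

*Step 4: signs on the two sides of the curve.* For each $B$ in the finite field generated by $H$ and $K$, expand
$$F_B(z(s)+tu)=\sum_{m\ge0}f_{B,m}(s)\,t^m.$$
The coefficients are analytic in $s$. They are not all identically zero, because the points $z(s)+tu$ cover $V$. Let $m_B$ be the least $m$ with $f_{B,m}\not\equiv0$. Let $S$ be the set of $s$ at which all the finitely many functions $f_{B,m_B}$ are nonzero. It is dense in $\mathbb R$.

For $s\in S$, the value $F_B(z(s)+tu)$ has a fixed nonzero sign $\epsilon_B^+(s)$ for small $t>0$, and a fixed nonzero sign $\epsilon_B^-(s)$ for small $t<0$. By the expansion and (6),
$$\epsilon_B^+=(-1)^{m_B}\epsilon_B^-,\qquad\epsilon_{A\cup B}^\pm=\max(\epsilon_A^\pm,\epsilon_B^\pm),\qquad\epsilon_H^\pm=\pm1\qquad\text{on }S. \tag{9}$$

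From $\epsilon_H^-=-1$ we get $\epsilon^-_{H\cap K}=\epsilon^-_{H\setminus K}=-1$ throughout $S$. By the first identity in (9), $\epsilon^+_{H\cap K}$ and $\epsilon^+_{H\setminus K}$ are constant on $S$. Since $\epsilon_H^+=1$, one of them equals 1. Replacing $(K,w,b)$ by $(K^c,-w,-b)$ if necessary, which preserves (7) and (8), we may assume that $\epsilon^+_{H\cap K}=1$ on $S$. Then $\epsilon_K^+=1$ on $S$.

The points $z(0)$ and $z(s_1)$ differ by $\pm w$. So (7) shows that $F_K$ cannot vanish at both, and $m_K=0$. Hence $\epsilon_K^-=1$ on $S$. Since $\epsilon^-_{H\cap K}=-1$, (9) forces $\epsilon^-_{K\setminus H}=1$ on $S$. Letting $t\to0$ from the appropriate side, we obtain
$$F_{K\cap H}(z(s))\ge0\quad\text{and}\quad F_{K\setminus H}(z(s))\ge0\qquad\text{for all }s\in S. \tag{10}$$

*Step 5: following the curve to infinity.* In the basis $(u,w)$, write $z(s)=\alpha(s)u+\beta(s)w$, so that $\beta(s)=\pm s/s_1$. Choose a sequence in $S$ along which $\beta\to-\infty$. Passing to a subsequence, assume that $\beta<0$ and that $\alpha$ is always nonpositive or always nonnegative. With $\xi=u\cdot y-a$ and $\eta=w\cdot y-b$,
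$$e^{-\alpha a-\beta b}F_B(z(s))=\int e^{\alpha\xi+\beta\eta}\,d\nu_B^+-\int e^{\alpha\xi+\beta\eta}\,d\nu_B^-.$$

If $\alpha\le0$, take $B=K\cap H$ and $E=H^c\cap\{\eta<0\}$. If $\alpha\ge0$, take $B=K\setminus H$ and $E=H\cap\{\eta<0\}$. In both cases the exponent is nonpositive on $B$, so the first integral stays bounded. On $E\subseteq B^c$ the exponent is at least $\beta\eta$, which tends to $+\infty$, and $\nu_B^-(E)>0$ by (8). By Fatou's lemma, the second integral tends to infinity. This contradicts (10).

The open set of samples that give a conflict is therefore nonempty. The assertion about invertibility follows from Remark 1.

**Part (b).** Let the line be $\theta_0+\mathbb Rv$ with $|v|=1$, and put $r(\theta)=v\cdot(\theta-\theta_0)$. Let $\mu$ be the posterior at $x=0$. Then $d\pi_x\propto e^{tr}d\mu$, where $t=v\cdot x$.

Consider the sets of $\mu$-measure one, together with the sets $\{r\ge c\}$ of positive measure. Their finite intersections have positive measure, so they all belong to an ultrafilter $\mathcal U^+$ of $\sigma(\Theta)$. This ultrafilter contains no null set. Define $\mathcal U^-$ in the same way from the sets $\{r\le c\}$.

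Let $\varphi$ retain exactly the members of $\mathcal U^+$ when $t\ge0$, and exactly those of $\mathcal U^-$ when $t<0$. This TS is coherent, invertible and finitely union consonant. It remains to construct its losses. Put
$$m_A^+(\theta)=\mu(A\cap\{r\ge r(\theta)\}),\qquad m_A^-(\theta)=\mu(A\cap\{r\le r(\theta)\}).$$
For $\mu$-almost every $\theta$, both $\{r\ge r(\theta)\}$ and $\{r\le r(\theta)\}$ have positive measure. Hence $m_A^\pm>0$ almost everywhere when $A\in\mathcal U^\pm$. There are three cases.

(i) If $A\in\mathcal U^+\cap\mathcal U^-$, let $g_A=1$ on $A$ and $g_A=-\min(m_A^+,m_A^-)$ on $A^c$. For all $t$ and $\theta$,
$$\int_Ae^{tr}\,d\mu\ge\min(m_A^+(\theta),m_A^-(\theta))\,e^{tr(\theta)}.$$
Integrating over $\theta\in A^c$ gives $\pi_x[g_A]\ge0$. So retaining $A$ is always a Bayes decision.

(ii) If $A\in\mathcal U^+\setminus\mathcal U^-$, then $A^c\in\mathcal U^-$. Let $g_A=m^-_{A^c}$ on $A$ and $g_A=-m_A^+$ on $A^c$. By Fubini's theorem,
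$$\int g_Ae^{tr}\,d\mu=\int_A\int_{A^c}\mathbb I\big(r(\theta)\ge r(\theta')\big)\big(e^{tr(\theta)}-e^{tr(\theta')}\big)\,d\mu(\theta')\,d\mu(\theta).$$
This is nonnegative for $t\ge0$ and nonpositive for $t<0$. So $\varphi_A$ is a Bayes test.

(iii) If $A\notin\mathcal U^+$, let $g_A=-g_{A^c}$. Then $\varphi_A=1-\varphi_{A^c}$ is a Bayes test.

Each $g_A$ vanishes only on a $\mu$-null set. On that set, redefine it as $1$ in $A$ and $-1$ in $A^c$. No posterior expectation changes, and the resulting family is strict with $|g_A|\le1$. ∎

### F. Proof of Corollary 1

By properness, the functions $g_A=L_A(1,\cdot)-L_A(\tfrac12,\cdot)$ define a strict family. Let $e_0,e_{1/2},e_1$ be the posterior expected losses for $A$, so that $2e_{1/2}<e_0+e_1$.

If $\pi_x[g_A]>0$, then $e_1>e_{1/2}$ and rejection is not optimal. If $\pi_x[g_A]<0$, then $e_1<e_{1/2}<e_0$ and rejection is the only optimal decision. Thus the indicators of rejection of any three-way Bayes test form a TS generated by this strict family. The two closure properties say that this TS is coherent and finitely union consonant. Theorems 4 and 5(a) now apply. ∎
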